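# Determinantal Rounding for Clustered Discriminant Regression: An Optimal Guarantee Without Heavy Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustered discriminant regression (CDR) selects $K$ disjoint clusters of variables and fits a ridge regression on each. Its known approximation ratio is about $1+\beta$, where $\beta$ is a sparse eigenvalue divided by the regularization strength, so the guarantee diverges as the regularization weakens. This paper replaces $\beta$ by the leverage load $\tau<1$ of the convex relaxation, which can stay small even when the regularization tends to zero. A randomized polynomial-time algorithm attains the ratio $1/(1-\tau-\varepsilon)$, where the explicit term $\varepsilon$ tends to zero when individual leverage scores are small and clusters are large. The clusters may have different sizes and penalties, and all constraints are met exactly. For every $K$ and every rational $\tau\in(0,1)$, any constant ratio below $1/(1-\tau)$ is NP-hard. The known error bound for the projection matrices is sharpened, and an error bound for the extracted features is added.**

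***Note to Practitioners*—The load is computed from one convex program. When it is small and the clusters are large, that program certifies the optimal CDR value to within a small factor, however weak the regularization is. The rounding step uses a sampler whose running time is a polynomial of high degree, and the constants are not optimized. The contribution is theoretical, and no experiments are reported.**

***Index Terms*—Discriminant regression, Variable selection, Leverage scores, Stable polynomials, Hardness of approximation.**

## NOMENCLATURE

| | |
|---|---|
| $N,P,K,L$ | Numbers of samples, variables, clusters and classes |
| $\mathbf X,\mathbf X_i,\mathbf X_G$ | $N\times P$ data matrix, its $i$th column, its columns in $G$ |
| $\mathbf Y$ | $N\times L$ label indicator matrix |
| $g_j,\ \underline g$ | Size limit of cluster $j$, with $1\le g_j\le P$, and $\min_j g_j$ |
| $\lambda_j,\ \underline\lambda,\ \mu_j$ | Positive penalty of cluster $j$, $\min_j\lambda_j$, and $N\lambda_j$ |
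| $\mathbf W_{G_j},\ \mathbf F_{G_j}$ | Projection matrix and feature matrix $\mathbf X\mathbf W_{G_j}$ |
| $G_j^*$ | Cluster $j$ of an optimal solution |
| $\theta_g,\ \beta$ | $\max_{\lvert G\rvert=g}\lVert\mathbf X_G\rVert_2^2$ and $\max_j\theta_{g_j}/\mu_j$ |
| $\theta_{\max}$ | $\max_j\theta_{\lvert G_j\setminus G_j^*\rvert}$ |
| $\sigma_{\min}$ | Least eigenvalue of $\mathbf X_{G_j\cup G_j^*}^\top\mathbf X_{G_j\cup G_j^*}$ over all $j$ |
| $v^*,\ v^R$ | Optimal values of CDR and of its relaxation |

## I. Introduction

Shen, Xie and Kong [1] introduced CDR to extract discriminant features when variables far outnumber samples. The problem is

$$
v^*=\min\ \sum_{j=1}^K\Big(\frac1N\|\mathbf Y-\mathbf X\mathbf W_{G_j}\|_F^2+\lambda_j\|\mathbf W_{G_j}\|_F^2\Big),\tag{1}
$$

where $G_1,\dots,G_K\subseteq[P]$ are disjoint, $|G_j|\le g_j$, and the rows of $\mathbf W_{G_j}$ outside $G_j$ are zero. For $P\ge N+\sum_jg_j$, they show that a greedy algorithm has ratio $1+\alpha=(1+\beta)(1-\gamma)$, where $\gamma\to0$ as the penalties shrink. Their main theorem turns this ratio into the bound

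$$
\sum_{j=1}^K\|\mathbf W_{G_j}-\mathbf W_{G_j^*}\|_F\le\frac{2K\sqrt{N\theta_{\max}v^*}}{N\underline\lambda+\sigma_{\min}}+\sqrt{\frac{\alpha KNv^*}{N\underline\lambda+\sigma_{\min}}}.\tag{2}
$$

These results give near-optimality when $\underline\lambda\to\infty$, a limit in which every estimator tends to zero. When the penalties are weak enough for the clusters to fit the labels, $\alpha$ is large.

This paper gives a guarantee that remains informative in that case. There are two contributions.

(i) A rounding algorithm is shown to have ratio $1/(1-\tau-\varepsilon)$. As a consequence, $\alpha$ in (2) is replaced by about $\tau/(1-\tau)$. The first term of (2) is also divided by $\sqrt K$, and the extracted features are shown to be close to those of every optimal solution.

(ii) The ratio $1/(1-\tau)$ is shown to be the threshold for polynomial-time approximation over the whole range $0<\tau<1$.

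Section II reviews related work. Section III defines the load and the rounding distribution. Section IV states the algorithm and its guarantees, Section V compares them with [1] on two examples, and Section VI concludes. Proofs are in the appendices.

## II. Research Background

### A. Sparse Ridge Regression

For $K=L=1$, problem (1) is sparse ridge regression. The greedy bound of [1] extends that of Xie and Deng [2]. The relaxation used below goes back to Pilanci *et al.* [3]. Yi and Li [4] recently developed relaxation-based approximation algorithms for data of low rank. The works [2]–[4] select a single set of variables.

### B. Experimental Design and Stable Polynomials

Each summand of (1) is a regularized A-optimal design criterion. Nikolov *et al.* [5] introduced proportional volume sampling for A-optimal design. When $k$ vectors in $\mathbb R^d$ may be chosen with repetition, they obtained the ratio $k/(k-d+1)$. Lau *et al.* [6] recovered this ratio with interlacing polynomials. Regularized versions are due to Tantipongpipat [7] and Dereziński *et al.* [8]. The latter work is the closest to ours. It rounds one design by joining a determinantal sample with an independent sample, and its loss is governed by an effective dimension. Our distribution extends that construction to $K$ disjoint sets.

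Constraints beyond cardinality make A-optimal design hard in general [9]. For vectors of small leverage, the Kadison–Singer theorem of Marcus *et al.* [10] and its algorithmic versions [11], [12] give partitions whose spectral error is of the order of the square root of the leverage.

Our analysis uses the barrier method of [10], in an asymmetric variant of the form that Anari and Oveis Gharan [13] developed for strongly Rayleigh measures. The running time rests on the counting algorithm of Chen and Liu [14].

### C. Research Gap Identification

The single-design results do not keep several sets disjoint. The spectral results do not identify the best ratio at a constant load. The guarantee in [1] handles disjointness, but requires heavy regularization. We address these gaps by an induction on the clusters, in which each cluster treats the variables reserved by the others as a negatively dependent random deletion.

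## III. Proposed Method

### A. Relaxation and Leverage Load

Let $\mathcal Z$ be the set of nonnegative $P\times K$ matrices $z$ with $\sum_jz_{ij}\le1$ and $\sum_iz_{ij}\le g_j$. Define

$$
\mathbf A_j(z)=\mu_j\mathbf I_N+\sum_iz_{ij}\mathbf X_i\mathbf X_i^\top,\qquad
f(z)=\sum_j\lambda_j\operatorname{Tr}\big(\mathbf Y^\top\mathbf A_j(z)^{-1}\mathbf Y\big).
$$

By [1, Theorem 1], $v^*$ is the minimum of $f$ over the binary matrices $\delta\in\mathcal Z$. The relaxation $v^R=\min_{\mathcal Z}f$ is convex. The ridge leverage scores of $z$ are

$$
h_{ij}(z)=z_{ij}\,\mathbf X_i^\top\mathbf A_j(z)^{-1}\mathbf X_i .
$$

For $0<s\le1$ we have $\mathbf A_j(sz)\succeq s\mathbf A_j(z)$, so $h_{ij}(sz)\le h_{ij}(z)$.

**Definition 1.** *A number $\tau\in(0,1)$ is a* load *of $z\in\mathcal Z$ if*

$$
\sum_jh_{ij}\big((1-\tau)z\big)\le\tau\quad\forall i,\qquad\sum_ih_{ij}\big((1-\tau)z\big)\le\tau g_j\quad\forall j.
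$$

*We then write $h=\max_{i,j}h_{ij}((1-\tau)z)$, so that $h\le\tau$.*

The first condition limits how much the clusters together rely on one variable. The second limits the effective degrees of freedom of a cluster relative to its size.

Since $h_{ij}((1-\tau)z)\le(1-\tau)z_{ij}\theta_1/(N\underline\lambda)$, for $\mathbf X\neq\mathbf 0$ every $z$ has a load with

$$
\frac1{1-\tau}\le1+\frac{\theta_1}{N\underline\lambda}\le1+\beta.\tag{3}
$$

Section V shows that the left side can be close to one while both other quantities diverge.

### B. Two-Step Distribution and Its Equivalent Form

Given $q_{ij}\ge0$ with $\sum_jq_{ij}\le1$, draw a clustering as follows.

**Step 1** Draw pairwise disjoint *cores* $B_1,\dots,B_K\subseteq[P]$ with probability proportional to

$$
\prod_j\Big[\det(\mathbf X_{B_j}^\top\mathbf X_{B_j})\prod_{i\in B_j}\frac{q_{ij}}{\mu_j}\Big],\tag{4}
$$

and place $B_j$ in cluster $j$. The empty determinant equals one.

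**Step 2** Independently send each remaining variable $i$ to cluster $j$ with probability $q_{ij}$, and discard it with the remaining probability.

**Theorem 1.** *Let $\pi_0$ be the law of the assignment matrix when Step 2 is applied to all variables. The two-step procedure returns $\delta$ with probability proportional to $\pi_0(\delta)\prod_j\det\mathbf A_j(\delta)$. For rational data, it can be simulated within total variation distance $\epsilon$ in time polynomial in the input size and $1/\epsilon$.*

*Proof:* See Appendix A. ∎

## IV. Proposed Rounding Algorithm

Fix a rational $z\in\mathcal Z$ with a rational load $\tau$. We may assume $h>0$, since otherwise the empty clustering has value $f(z)$. Put

$$
\xi=\sqrt{\frac h{1-\tau}},\qquad\nu=\sqrt{\frac{\ln(2K\underline g)}{\underline g}},\qquad\varepsilon=\frac{50\,\tau\xi}{(1-\tau)^2}+3\nu.\tag{5}
$$

> **Algorithm 1** Determinantal rounding
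>
> **Input:** An instance of (1), $z$ and $\tau$.
>
> 1. Choose rationals $\eta\in[1.3\xi,1.5\xi]$ and $c\in[1.5\nu,2\nu]$.
> 2. Set $\kappa=1+\dfrac{8\eta}{1-\tau}$, $\ s=1-\tau-c-\dfrac{9\tau\eta}{(1-\tau)^2}$ and $\bar z=sz$.
> 3. Set $\Lambda_i=\sum_jh_{ij}(\bar z)$ and $q_{ij}=\bar z_{ij}/(1-\kappa\Lambda_i)$.
> 4. Draw $8\underline g$ independent clusterings by Theorem 1, with $\epsilon=1/(4\underline g)$.
>
> **Output:** The best draw that obeys all size limits (the empty clustering if there is none), and its value $\hat v$.

The factor $1/(1-\kappa\Lambda_i)$ compensates for the chance that variable $i$ is taken by a core. The next lemma says that this compensation works for all clusters at once.

**Lemma 1.** *Suppose that $\tau+\varepsilon<1$. Then $q_{ij}\ge0$ and $\sum_jq_{ij}\le1$, and the two-step distribution satisfies, for every $j$,*

$$
\mathbb E\,\mathbf A_j(\delta)^{-1}\preceq\mathbf A_j(sz)^{-1},\qquad\mathbb P(|G_j|>g_j)\le\frac1{2K\underline g}.
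$$

*Proof:* See Appendix B. ∎

Our main result follows from it.

**Theorem 2.** *Suppose that $\tau+\varepsilon<1$. Algorithm 1 runs in polynomial time, and with probability at least $3/4$,*

$$
v^*\le\hat v\le\frac{f(z)}{1-\tau-\varepsilon}.\tag{6}
$$

*Write the right side as $(1+\hat\alpha)v^R$, so that $\hat\alpha=\frac{\tau+\varepsilon}{1-\tau-\varepsilon}$ when $z$ solves the relaxation. Whenever (6) holds, the output $\{G_j\}$ and every optimal solution $\{G_j^*\}$ satisfy*

$$
\sum_{j=1}^K\|\mathbf W_{G_j}-\mathbf W_{G_j^*}\|_F\le\frac{2\sqrt{KN\theta_{\max}v^*}}{N\underline\lambda+\sigma_{\min}}+\sqrt{\frac{\hat\alpha KNv^*}{N\underline\lambda+\sigma_{\min}}},\tag{7}
$$

$$
\sum_{j=1}^K\Big(\frac1N\|\mathbf F_{G_j}-\mathbf F_{G_j^*}\|_F^2+\lambda_j\big\|(\mathbf W_{G_j}-\mathbf W_{G_j^*})_{G_j\cap G_j^*}\big\|_F^2\Big)\le4\hat\alpha v^*,\tag{8}
$$

*where the subscript $G_j\cap G_j^*$ selects rows.*

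*Proof:* See Appendix C. ∎

The condition $P\ge N+\sum_jg_j$ is not needed. Because $h\le\tau$, the factor in (6) is $1+\tau+O(\tau^{3/2}+\nu)$ for small $\tau$ and $\nu$. For any fixed $\tau<1$, it tends to $1/(1-\tau)$ as $h,\nu\to0$. Running the greedy algorithm as well and keeping the better output retains the ratio of [1].

A term for mismatched supports, such as the first term of (7), cannot be avoided, because exchanging two identical clusters gives another optimum. The feature bound (8) has no such term.

The limiting ratio cannot be improved.

**Theorem 3.** *Fix $K\ge1$, a rational $\tau\in(0,1)$, and constants $\varepsilon_0>0$ and $1\le\rho_0<1/(1-\tau)$. Approximating $v^*$ within the factor $\rho_0$ is NP-hard. This holds for two-class instances that are supplied with a point $z\in\mathcal Z$ of load $\tau$ such that $f(z)\le v^*$ and $\varepsilon\le\varepsilon_0$.*

*Proof:* See Appendix D. ∎

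## V. Analytical Examples

### A. Identical Clusters

Let $g_j=g$, $\lambda_j=\lambda$ and $Kg\le P$. By convexity and monotonicity, any $z$ can be replaced, at no cost, by one with equal columns that sum to $g$. Each column is then $1/K$ times an average of indicator vectors of $Kg$-sets.

Let $\vartheta$ be the least eigenvalue of $\mathbf X_G\mathbf X_G^\top$ over all $|G|=Kg$. Then $\mathbf A_j(z)\succeq(N\lambda+\vartheta/K)\mathbf I$. Hence $\tau=K\theta_1/(KN\lambda+\vartheta)$ is a load whenever it is below one, and $h\le\tau/K$.

For instance, let $\mathbf X$ have entries $\pm1$ and orthogonal rows, with $P=Kg$ and $g>N$. Then $\tau=N/g$ is a load for every $\lambda$. Let $g\to\infty$ with $\ln K=o(g)$.

- If $N/g\to0$, the ratio in (6) tends to $1$.
- If $N/g$ is fixed and $K\to\infty$, it tends to $g/(g-N)$.

Both limits are uniform in $\lambda$. In contrast, $\theta_1/(N\lambda)=1/\lambda$ and $\beta\ge g/(N\lambda)$.

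### B. The Greedy Algorithm Does Not Satisfy (6)

Let $N=L=2$ and $\mathbf Y=\mathbf I$. Take $n$ copies each of $\mathbf e_1/\sqrt n$ and $\mathbf e_2/\sqrt n$, where $K$ divides $n$, and pad with zero columns. Set $g_j=2n$, $\mu_1=t$, and $\mu_j=t^3$ for $j\ge2$, where $t<1/K$.

The greedy algorithm serves the clusters in turn, so cluster 1 receives $2n/K$ nonzero columns. Its value is therefore at least $t/(t+1/K)$. Setting $z_{i1}=1-(K-1)t$ and $z_{ij}=t$ for $j\ge2$ on the nonzero columns gives $f(z)=t+O(t^2)$.

Let $n\to\infty$ and then $t\to0$. By (3) we may take $\tau,\varepsilon\to0$. Yet the greedy value exceeds $f(z)$ by a factor of at least $K-o(1)$.

## VI. Conclusion

In the limit of small individual scores and large clusters, the best polynomial-time ratio for CDR at load $\tau$ is $1/(1-\tau)$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The same quantity controls the error of the extracted features.

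Two questions remain. First, Theorem 2 gives no bound when $\varepsilon\ge1-\tau$, which includes the case of very small clusters. Second, a fast sampler for (4) would be needed for online use.

## APPENDIX A
## PROOF OF THEOREM 1

The joint probability of $\delta$ and cores $B_j\subseteq G_j$ is proportional to $\pi_0(\delta)\prod_j\mu_j^{-|B_j|}\det(\mathbf X_{B_j}^\top\mathbf X_{B_j})$. The first claim follows from the identity

$$
\sum_{B\subseteq G}\mu^{-|B|}\det(\mathbf X_B^\top\mathbf X_B)=\mu^{-N}\det(\mu\mathbf I+\mathbf X_G\mathbf X_G^\top).
$$

For the second claim we use [14, Theorem 1.6]. Let $a,b$ be nonnegative functions on the subsets of $\mathcal U$, given by evaluation oracles, whose generating polynomials are log-concave on the positive orthant. Suppose that a set in the support of each is known, along with a bound $\mathcal R$ on the ratios of their nonzero values. Then $\sum_Sa(S)b(\mathcal U\setminus S)$ has a randomized approximation scheme whose cost is polynomial in $|\mathcal U|$, $\log\mathcal R$ and the inverse relative error.

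Take $\mathcal U=[P]\times[K]$ and the generating polynomials

$$
p_a=\prod_j\det\Big(\mathbf I+\sum_i\frac{q_{ij}x_{ij}}{\mu_j}\mathbf X_i\mathbf X_i^\top\Big),\qquad
p_b=\prod_i\det\big(\operatorname{diag}(x_{i1},\dots,x_{iK})+\mathbf 1\mathbf 1^\top\big).
$$

Both are log-concave because $\log\det$ is concave. The $i$th factor of $p_b$ is the sum of the squarefree monomials that omit at most one $x_{ij}$. The sum above is therefore the normalizing constant of (4). All weights are rationals of polynomial size.

Now decide the pairs $e\in\mathcal U$ one at a time. Including $e$ replaces $(p_a,p_b)$ by $(\partial_ep_a,\,p_b|_{x_e=0})$. Excluding it gives $(p_a|_{x_e=0},\,\partial_ep_b)$. These operations preserve log-concavity, since they are limits of $p/x_e$ as $x_e\to\infty$ or of $p$ as $x_e\to0$.

A branch has positive mass exactly when the pairs included so far have positive weight in (4). In that case, excluding all other pairs supplies the required support sets. Each conditional probability can thus be estimated within $O(\epsilon/|\mathcal U|)$, with failure probability of the same order. This yields the sampler. ∎

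The result of [14] is used only for the running time.

## APPENDIX B
## PROOF OF LEMMA 1

A real polynomial is *stable* if it has no zero with all variables in the open upper half-plane. A random set is *strongly Rayleigh* if its generating polynomial is stable. We use the following standard facts [15], [16].

- **(F1)** The polynomial $\det(\mathbf M+\sum_kx_k\mathbf M_k)$ is stable if $\mathbf M\succ0$ and all $\mathbf M_k\succeq0$.
- **(F2)** Unless the result is zero, stability is preserved by products, positive scalings, real shifts, real specializations and identification of variables. It is also preserved by the operator MAP, which deletes all monomials that are not squarefree.
- **(F3)** A multiaffine stable $p$ satisfies $p\,\partial_k\partial_lp\le\partial_kp\,\partial_lp$ at every real point. Hence, where $p>0$, each $\partial_k\log p$ is nonincreasing in every variable.
- **(F4)** The indicators $\chi_k$ of a strongly Rayleigh set satisfy $\operatorname{Cov}(\chi_i,\chi_k)\le0$ for $k\ne i$, and $\sum_k\operatorname{Cov}(\chi_i,\chi_k)\ge0$. The second inequality follows from the first, because the set is a restriction of a strongly Rayleigh set of constant size [16, Theorem 4.2].

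Let $\mathcal S$ be the class of multiaffine stable polynomials with nonnegative coefficients and positive constant term. Write $\Phi_w(p)=\partial_wp(0)/p(0)$.

A multiaffine polynomial that is nonnegative on the nonnegative orthant has nonnegative coefficients. To see this, send the variables of one monomial to infinity and set the others to zero.

**Lemma 2.** *Let $p\in\mathcal S$, $a,b\ge0$ and $\eta\in(0,1)$. Suppose that $\Phi_t(p)\le\eta a$ and $\Phi_u(p)\le(1-\eta)b$. Then $\mathcal Tp=(1-\partial_u\partial_t)p\,|_{u=a,\,t=b}$ belongs to $\mathcal S$, and $\Phi_w(\mathcal Tp)\le\Phi_w(p)$ for every other variable $w$.*

*Proof:* Fix nonnegative values of the other variables and write $p=p_0+p_1u+p_2t+p_3ut$. By (F3), $p_2/p_0\le a$ and $p_3\le p_1p_2/p_0\le ap_1$. Hence

$$
\mathcal Tp=p_0+ap_1+bp_2+(ab-1)p_3\ge p_0>0 .
$$

Moreover, $\mathcal Tp$ is the value at $x=1$ of $\operatorname{MAP}\,p(a-1+x,\,b-1+x,\dots)$, so it is stable. Thus $\mathcal Tp\in\mathcal S$.

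Next set all variables except $u,t,w$ to zero. Normalize so that $p=p'+wp''$ with $p'=1+p_1u+p_2t+p_3ut$, and let $m=\Phi_w(p)$. By (F3), the polynomial

$$
r=mp'-p''=r_1u+r_2t+r_3ut
$$

is nonnegative for $u,t\ge0$, so $r_1,r_2,r_3\ge0$.

For $x>0$, the polynomial $r+xp'$ is a positive multiple of $p$ at $w=-1/(m+x)$. Applying (F3) at $u=t=0$ gives

$$
xr_3\le x(r_3+xp_3)\le(r_1+xp_1)(r_2+xp_2).
$$

Divide by $x$, take the infimum over $x$, and apply the Cauchy–Schwarz inequality:

$$
r_3\le\big(\sqrt{r_1p_2}+\sqrt{r_2p_1}\big)^2\le\big(\sqrt{\eta\,ar_1}+\sqrt{(1-\eta)\,br_2}\big)^2\le ar_1+br_2 .
$$

Hence $\mathcal Tr\ge0$, which says that $\mathcal Tp''\le m\,\mathcal Tp'$. ∎

**Lemma 3.** *Let $O$ be strongly Rayleigh with $\omega_k=\mathbb P(k\in O)$. Let $\mathbf v_k$ be vectors, $\mu>0$, $\eta\in(0,1)$, and*

$$
\mathbf R=\mu\mathbf I+\sum_k\Big(1-\frac{\omega_k}{(1-\eta)^2}\Big)\mathbf v_k\mathbf v_k^\top .
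$$

*If $\mathbf R\succ0$ and $\mathbf v_k^\top\mathbf R^{-1}\mathbf v_k\le\eta^2$ for all $k$, then for every $\mathbf y$,*

$$
\partial_w\log\mathbb E\det\Big(\mu\mathbf I+\sum_{k\notin O}\mathbf v_k\mathbf v_k^\top+w\mathbf y\mathbf y^\top\Big)\Big|_{w=0}\le\mathbf y^\top\mathbf R^{-1}\mathbf y .
$$

*Proof:* Let $Q$ be the generating polynomial of $O$, and consider

$$
p=Q\big((1-\eta)\mathbf 1+u\big)\det\Big(\mathbf R+\sum_kt_k\mathbf v_k\mathbf v_k^\top+w\mathbf y\mathbf y^\top\Big)\in\mathcal S .
$$

The quantity $x\,(\partial_k\log Q)(x\mathbf 1)$ is the marginal of $k$ after the law is reweighted by $x^{|O|}$. Its derivative in $\log x$ is $\operatorname{Cov}(\chi_k,|O|)$, which is nonnegative by (F4). Hence $\Phi_{u_k}(p)\le\omega_k/(1-\eta)$. Also $\Phi_{t_k}(p)\le\eta^2$.

Apply Lemma 2 to each pair $(u_k,t_k)$ in turn, with $a=\eta$ and $b=\omega_k/(1-\eta)^2$. Its hypotheses persist because no $\Phi$ increases. In the term of $Q$ indexed by $O$, the $k$th operation sets the total coefficient of $\mathbf v_k\mathbf v_k^\top$ to $0$ if $k\in O$, and to $1$ otherwise. The final polynomial is therefore the expected determinant in the statement. Its $\Phi_w$ is at most $\Phi_w(p)=\mathbf y^\top\mathbf R^{-1}\mathbf y$. ∎

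We now prove Lemma 1 in five parts.

**1) Constants.** Put $\rho=1+\eta^2$ and $\Delta=1-\kappa\tau$. The hypothesis gives $50\tau\xi<(1-\tau)^3$. Since $\tau\ge h=\xi^2(1-\tau)$, we get $\xi^3<1/50$ and $\eta<0.41$. Also $(\kappa-1)\tau\le12\tau\xi/(1-\tau)\le(1-\tau)/4$, so $\Delta\ge\frac34(1-\tau)$. It follows that

$$
\frac h\Delta\le\frac43\xi^2\le\frac{\eta^2}\rho=1-\frac1\rho,\tag{9}
$$

$$
\frac\rho{(1-\eta)^2}\le1+6\eta\le1+(\kappa-1)\Delta=\kappa\big(1-(\kappa-1)\tau\big).\tag{10}
$$

Furthermore, $0<s\le\Delta\le1-\tau$. Write $\bar{\mathbf A}_j=\mathbf A_j(\bar z)$ and $\bar h_{ij}=h_{ij}(\bar z)$. By monotonicity of the scores,

$$
\bar h_{ij}\le h,\qquad\Lambda_i\le\tau,\qquad\sum_i\bar h_{ij}\le\tau g_j.
$$

Hence $q_{ij}\ge0$, $\sum_jq_{ij}\le s/\Delta\le1$, and

$$
\bar z_{ij}\mathbf X_i\mathbf X_i^\top\preceq h\bar{\mathbf A}_j,\qquad q_{ij}\mathbf X_i\mathbf X_i^\top\preceq(h/\Delta)\bar{\mathbf A}_j.\tag{11}
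$$

**2) Isolating one cluster.** For $J\subseteq[K]$, let $\mathbb P_J$ be the law (4) for the clusters in $J$ alone, and let $O_J=\bigcup_{l\in J}B_l$. For $j\in J$ and a vector $\mathbf y$, define

$$
Z_J(u,w)=\operatorname{MAP}\prod_{l\in J}\det\Big(\mu_l\mathbf I+1_{\{l=j\}}w\mathbf y\mathbf y^\top+\sum_iu_iq_{il}\mathbf X_i\mathbf X_i^\top\Big)\in\mathcal S .
$$

The polynomial $Z_J(u,0)$ is proportional to the generating polynomial of $O_J$ under $\mathbb P_J$. Thus $O_J$ is strongly Rayleigh under that law.

Write $J'=J\setminus\{j\}$, $O=O_{J'}$, and $\mathbf M_j(O)=\mu_j\mathbf I+\sum_{k\notin O}q_{kj}\mathbf X_k\mathbf X_k^\top$. Summing over $B_j$ first gives, up to factors independent of $w$,

$$
Z_J(\mathbf 1,w)\propto\mathbb E_{J'}\det\big(\mathbf M_j(O)+w\mathbf y\mathbf y^\top\big),\tag{12}
$$

$$
Z_J(\mathbf 1-\mathbf e_i,w)\propto\mathbb E_{J'}\big[\det\big(\mathbf M_j(O\cup\{i\})+w\mathbf y\mathbf y^\top\big)\,\big|\,i\notin O\big].\tag{13}
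$$

Let $\ell^J_{ij}=\partial_w\log Z_J(\mathbf 1-\mathbf e_i,0)$ with $\mathbf y=\mathbf X_i$. Here the term $w\mathbf X_i\mathbf X_i^\top$ makes variable $i$ available to core $j$ only. Therefore

$$
\mathbb P_J(i\in B_j)=q_{ij}\,\ell_{ij}^J\,\mathbb P_J(i\notin O_J).\tag{14}
$$

When $J=[K]$ we omit the index $J$. Consider the product of determinants defining $Z$, with $u_iq_{il}$ replaced by $\delta_{il}$. It is multiaffine in $\delta$, and $\delta_{il}\delta_{il'}=0$ for $l\ne l'$. Its mean under $\pi_0$ is therefore $Z(\mathbf 1,w)$. Theorem 1 and (12) now give

$$
\partial_w\log Z(\mathbf 1,0)=\mathbf y^\top\mathbb E\big[\mathbf A_j(\delta)^{-1}\big]\mathbf y=\mathbf y^\top\mathbb E\big[\mathbf M_j(O)^{-1}\big]\mathbf y.\tag{15}
$$

The last equality holds because the law of $O$ under $\mathbb P$ is its law under $\mathbb P_{J'}$ reweighted by $\det\mathbf M_j(O)$.

**3) Induction on the clusters.** We claim that for all $J$ and $i$,

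$$
\mathbb P_J(i\in O_J)\le(1-\eta)^2\kappa\Lambda_i.\tag{16}
$$

This is clear for $J=\emptyset$. Assume it for the proper subsets of $J$, and fix $j\in J$ and $i$.

Let $\omega_k=\mathbb P_{J'}(k\in O)$. Conditioning on $i\notin O$ preserves the strongly Rayleigh property. For $k\neq i$, it raises $\omega_k$ by

$$
d_k=-\operatorname{Cov}(\chi_i,\chi_k)/(1-\omega_i)\ge0.
$$

By (F4) and the induction hypothesis, $\sum_{k\ne i}d_k\le\omega_i\le(1-\eta)^2(1-\Delta)$.

Apply Lemma 3 to the conditioned law, with $\mathbf v_k=\sqrt{q_{kj}}\,\mathbf X_k$ for $k\ne i$. The induction hypothesis gives $\big(1-\omega_k/(1-\eta)^2\big)q_{kj}\ge\bar z_{kj}$. By (11) and (9),

$$
\mathbf R\succeq\bar{\mathbf A}_j-\bar z_{ij}\mathbf X_i\mathbf X_i^\top-\sum_{k\ne i}\frac{d_k\,\mathbf v_k\mathbf v_k^\top}{(1-\eta)^2}
\succeq\Big(1-h-(1-\Delta)\frac h\Delta\Big)\bar{\mathbf A}_j\succeq\frac1\rho\bar{\mathbf A}_j .
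$$

Hence $\mathbf v_k^\top\mathbf R^{-1}\mathbf v_k\le\rho h/\Delta\le\eta^2$, so the hypotheses of Lemma 3 hold. Together with (13), it gives

$$
\bar z_{ij}\ell_{ij}^J\le\rho\bar h_{ij},\qquad q_{ij}\ell_{ij}^J\le\eta^2.\tag{17}
$$

Summing (14) over $j\in J$ shows that the odds of $i\in O_J$ are at most $\rho\Lambda_i/(1-\kappa\Lambda_i)$. By (10),

$$
\mathbb P_J(i\in O_J)\le\frac{\rho\Lambda_i}{1-(\kappa-\rho)\Lambda_i}\le\frac{\rho\Lambda_i}{1-(\kappa-1)\tau}\le(1-\eta)^2\kappa\Lambda_i .
$$

This proves (16).

Finally, take $J=[K]$ and apply Lemma 3 to $\mathbb P_{J'}$, with all variables and no conditioning. Now $\mathbf R\succeq\bar{\mathbf A}_j$, so (12) and (15) give $\mathbb E\,\mathbf A_j(\delta)^{-1}\preceq\bar{\mathbf A}_j^{-1}$. This is the matrix inequality of Lemma 1.

**4) Expected cluster sizes.** Put $\phi_i=\mathbb P(i\notin O_{[K]})/(1-\kappa\Lambda_i)$ and $\phi=\max_i\phi_i$. By (16), $\phi\ge1$. By (14),

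$$
1/\phi_i=1-\kappa\Lambda_i+\sum_j\bar z_{ij}\ell_{ij}.\tag{18}
$$

Equations (14) and (17) give

$$
\mathbb E\,\mathbf M_j(O)=\mu_j\mathbf I+\sum_i\phi_i\bar z_{ij}(1+q_{ij}\ell_{ij})\mathbf X_i\mathbf X_i^\top\preceq\phi\rho\,\bar{\mathbf A}_j .
$$

By (F3), (15) and operator convexity of the inverse,

$$
\ell_{ij}\ge\mathbf X_i^\top\mathbb E[\mathbf M_j(O)^{-1}]\mathbf X_i\ge\frac{\mathbf X_i^\top\bar{\mathbf A}_j^{-1}\mathbf X_i}{\phi\rho}.
$$

Insert this into (18) at an index attaining $\phi$, and use $\Lambda_i\le\tau$. This gives $1/\phi\ge\Delta+\tau/(\phi\rho)$, and hence

$$
\frac1\phi\ge\frac\Delta{1-\tau/\rho}\ge1-\frac{\tau(\kappa-1+\eta^2)}{1-\tau}.
$$

Since $2\eta\le1$, the definition of $s$ now gives $s+\rho\tau\le(1-c)/\phi$. Adding the contributions of Steps 1 and 2 of the procedure,

$$
\mathbb E|G_j|=\sum_i\phi_i\bar z_{ij}(\ell_{ij}+1)\le\phi(\rho\tau+s)g_j\le(1-c)g_j .
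$$

**5) Concentration.** In $Z(u,0)$, replace $\mu_j\mathbf I$ by $\mu_j\operatorname{diag}(x_1,\dots,x_N)$. The result is multiaffine and stable. By the Cauchy–Binet formula, it generates $O_{[K]}$ together with an auxiliary set $C\subseteq[N]$ of size $N-|B_j|$. Thus

$$
|G_j|=\sum_{n=1}^N1_{\{n\notin C\}}+\sum_{i=1}^P1_{\{i\notin O_{[K]}\}}\,b_i,
$$

where the $b_i$ are Bernoulli$(q_{ij})$ variables, independent of each other and of $(O_{[K]},C)$.

By (F3), conditioning on the absence of some elements makes any other element less likely to be absent. The mean of any product of distinct summands is therefore at most the product of their means. Expanding the product gives

$$
\mathbb E\,x^{|G_j|}\le\exp\big((x-1)\,\mathbb E|G_j|\big)\qquad(x\ge1).
$$

With $x=1/(1-c)$, Markov's inequality yields

$$
\mathbb P(|G_j|>g_j)\le e^{g_j(c+\ln(1-c))}\le e^{-\underline gc^2/2}\le\frac1{2K\underline g}.\qquad∎
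$$

## APPENDIX C
## PROOF OF THEOREM 2

*Proof of (6).* Lemma 1 gives $\mathbb Ef(\delta)\le f(z)/s$. By Markov's inequality, $f(\delta)\le f(z)/\big(s(1-1/\underline g)\big)$ with probability at least $1/\underline g$. Some size limit fails with probability at most $1/(2\underline g)$.

Each approximate draw is therefore feasible and within this bound with probability at least $1/(4\underline g)$. All $8\underline g$ draws fail with probability at most $e^{-2}<1/4$. Since $3\nu<1$ forces $1/\underline g\le\nu$, we have $s(1-1/\underline g)\ge s-\nu\ge1-\tau-\varepsilon$.

*Proof of (7).* We follow the expansion in [1, Appendix C], but sum over the clusters before bounding the residuals. Let $\mathbf E_j=\mathbf W_{G_j}-\mathbf W_{G_j^*}$, and let $v_j^*$ be the $j$th summand of (1) at the optimum.

The gradient of that summand at $\mathbf W_{G_j^*}$ vanishes on the rows $G_j^*$. On the rows $G_j\setminus G_j^*$, its norm is at most $2\sqrt{\theta_{\max}v_j^*/N}$. With $e^2=\sum_j\|\mathbf E_j\|_F^2$, the Cauchy–Schwarz inequality gives

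$$
\hat\alpha v^*\ge\hat v-v^*\ge\frac{N\underline\lambda+\sigma_{\min}}N\,e^2-2\sqrt{\frac{\theta_{\max}v^*}N}\,e .
$$

Solving for $e$ and using $\sum_j\|\mathbf E_j\|_F\le\sqrt K\,e$ proves (7).

*Proof of (8).* Let $z^\circ$ minimize $f$ over $\mathcal Z$, and put $\mathbf U_j=\mathbf A_j(z^\circ)^{-1}\mathbf Y$. For a binary $\delta\in\mathcal Z$, put $\mathbf V_j=\mathbf A_j(\delta)^{-1}\mathbf Y$. Write $\|\mathbf V\|_{\mathbf A}^2=\operatorname{Tr}(\mathbf V^\top\mathbf A\mathbf V)$. Completing the square gives

$$
f(\delta)=f(z^\circ)+\langle\nabla f(z^\circ),\delta-z^\circ\rangle+\sum_j\lambda_j\|\mathbf V_j-\mathbf U_j\|^2_{\mathbf A_j(\delta)} .
$$

The middle term is nonnegative by optimality of $z^\circ$. The last sum is therefore at most $\hat\alpha v^R$, both for the output and for an optimal solution, whose matrices we denote by $\mathbf V_j^*$.

The matrix $\mathbf A_j^\cap=\mu_j\mathbf I+\mathbf X_{G_j\cap G_j^*}\mathbf X_{G_j\cap G_j^*}^\top$ is dominated by $\mathbf A_j(\delta)$ for both solutions. Hence

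$$
\sum_j\lambda_j\|\mathbf V_j-\mathbf V_j^*\|^2_{\mathbf A_j^\cap}\le4\hat\alpha v^R\le4\hat\alpha v^* .
$$

Now $\mathbf F_{G_j}=\mathbf Y-\mu_j\mathbf V_j$, and the rows of $\mathbf W_{G_j}$ in $G_j$ form $\mathbf X_{G_j}^\top\mathbf V_j$. The left side above is thus exactly the left side of (8). ∎

## APPENDIX D
## PROOF OF THEOREM 3

Guruswami and Raghavendra [17] proved the following for every $\epsilon>0$. Given $m$ linear equations $\mathbf C\mathbf x=\mathbf b$ with integer coefficients, it is NP-hard to distinguish two cases:

- (Yes) Some $\mathbf x$ satisfies at least $(1-\epsilon)m$ equations.
- (No) No real $\mathbf x$ satisfies more than $\epsilon m$ equations.

We may assume that the system is inconsistent and, by repeating equations, that $m$ is large.

*Construction.* Let $\mathbf H$ be the orthogonal projector onto the orthogonal complement of the range of $\mathbf C$. Choose an invertible rational $\mathbf T$ with $\mathbf T\mathbf H\mathbf b=\mathbf 1$, and let $\mathbf D=\mathbf T\mathbf H$. The solutions of $\mathbf D\mathbf w=\mathbf 1$ are exactly the residuals $\mathbf b-\mathbf C\mathbf x$. The sparsest one has at most $\epsilon m$ nonzero entries in the Yes case, and at least $(1-\epsilon)m$ in the No case.

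By Cramer's rule, we can compute an integer $\Gamma\ge1$ of polynomial bit length with the following property. For every column set $S$, either $\mathbf D_S\mathbf w=\mathbf 1$ has a solution with $\|\mathbf w\|^2\le\Gamma$, or the squared distance from $\mathbf 1$ to the range of $\mathbf D_S$ is at least $1/\Gamma$.

Set

$$
N=m+1,\qquad g_j=g=\lceil N/\tau\rceil,\qquad\mu_j=\mu=1/\Gamma,\qquad R=3m\Gamma g.
$$

The first $m$ samples form class 1, and the last forms class 2. The data matrix has $Kg$ copies of each column $(R\mathbf D_k,0)$, $k\in[m]$, and $Kg$ copies of $\mathbf e_N$.

Suppose that a cluster puts total weight $t_k$ on the copies of the $k$th column and $t_0$ on the copies of $\mathbf e_N$. Its cost, in units of $\lambda_j$, is

$$
\frac1{\mu+t_0}+\min_{\mathbf w}\Big\{\Gamma\|\mathbf 1-\mathbf D\mathbf w\|^2+\sum_{k=1}^m\frac{w_k^2}{R^2t_k}\Big\},\tag{19}
$$

where $w_k=0$ whenever $t_k=0$. The cost is at least $1$ if the selected columns of $\mathbf D$ do not span $\mathbf 1$.

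*The fractional point.* In every cluster take $t_0=g-\frac12$ and $t_k=\frac1{2m}$, spread evenly over the copies. This defines $z\in\mathcal Z$. By (19), each cluster costs at most

$$
\frac1{\mu+g-1/2}+\frac1{4g^2}\le\frac1{\mu+g-1}.
$$

Every integral cluster costs at least the right side, because it either has $t_0\le g-1$ or fails to span $\mathbf 1$. Hence $f(z)\le v^*$.

Within a cluster, the copies of one column have equal scores with sum at most $1$. So $h\le1/(Kg)$, and the scores of one variable sum to at most $1/g\le\tau$. The scores of one cluster sum to at most $N\le\tau g$. Thus $\tau$ is a load, and $\varepsilon\to0$ as $m\to\infty$.

*The gap.* In the Yes case, each cluster can take the support of a sparse solution and fill its remaining places with copies of $\mathbf e_N$. It then costs at most $\frac1{g-\epsilon m}+\frac1{4g^2}$. In the No case, each cluster costs at least $\frac1{g+1-(1-\epsilon)m}$.

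As $m\to\infty$, the ratio of the second bound to the first tends to $(1-\epsilon\tau)/(1-\tau+\epsilon\tau)$. This exceeds $\rho_0$ when $\epsilon$ is small enough. ∎
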